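# Multiscale Bellman Testing: Offline Reinforcement Learning with Smooth Density Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline reinforcement learning is intractable on large state spaces if one assumes only coverage and a value class containing $Q^*$. A standard remedy is to assume also that the density ratios of the candidate policies lie in a known class. Existing guarantees pay for the full entropy of that class, which is very large when the ratios are merely smooth.

We determine how much must be paid. For Lipschitz ratios on any compact metric space, we find the minimax risk up to a logarithmic factor, jointly in the sample size, horizon, coverage and size of the value class. For $\nu$-Hölder ratios on $[0,1]^d$ the rate is $n^{-\min\{1/2,\,3\nu/(2d)\}}$, whereas uniform convergence gives $n^{-\min\{1/2,\,\nu/d\}}$. If the data have a bounded density, the rate is $n^{-\min\{1/2,\,2\nu/d\}}$.

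**Keywords:** Offline Reinforcement Learning, Density Ratios, Minimax Rates, Distribution Testing, Chaining.

## 1 Introduction

In offline reinforcement learning, a policy is chosen from logged transitions with the help of a class $\mathcal F$ of value functions. Chen and Jiang (2019) conjectured, and Foster et al. (2022) proved, that $Q^*\in\mathcal F$ and good coverage do not suffice on large state spaces. Marginalized importance sampling avoids this barrier by assuming a second class $\mathcal W$ that contains the density ratios. The error is then of order $\sqrt{\log(|\mathcal F||\mathcal W|)/n}$ (Xie and Jiang, 2020; Uehara et al., 2020).

As Foster et al. point out, $\mathcal W$ can be prohibitively complex. For a $\nu$-Hölder ball on $[0,1]^d$ with $\nu<d/2$, uniform convergence over $\mathcal W$ yields only $n^{-\nu/d}$. Yet the learner is never asked to output a ratio. Must it pay for the entropy of $\mathcal W$, and what is the optimal rate? To our knowledge this has been open even for Lipschitz ratios.

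**Definition 1 (Density ratio).** Consider an MDP with finitely many actions, rewards in $[0,1]$, initial law $\eta_0$ and discount $\gamma\ge1/2$. Put $H=1/(1-\gamma)$. A policy $\pi$ has return $J(\pi)$ and normalized discounted state occupancy $\eta^\pi$. The data are $n$ independent transitions $(s,a,R,s')$ with $(s,a)\sim\mu$. A deterministic policy has *density ratio* $w^\pi$ if $\eta^\pi(ds)=w^\pi(s)\,\mu(ds,\pi(s))$.

**Definition 2 (Learning with Lipschitz ratios).** Fix a compact metric space $(\mathcal X,\rho)$, a number $C$ and an integer $L\ge1$. The state space is $\mathcal X$ together with $3L+2$ isolated states. The learner receives a class $\mathcal F$ of at most $2^L$ state-action functions with values in $[0,H]$. It is promised that

- $Q^*\in\mathcal F$;
- the greedy policy $\pi_f$ of each $f\in\mathcal F$ has a density ratio with values in $[0,C]$ that is 1-Lipschitz on $\mathcal X$.

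The MDP, including $\eta_0$, is unknown, and so is $\mu$. Let $\mathcal R_n$ be the minimax value of $\mathbb E[J(\pi^*)-J(\hat\pi)]$ for the least favourable $\mathcal F$.

Other Lipschitz constants can be absorbed in $\rho$. The isolated states serve as start and terminal states in the lower bounds. No smoothness of rewards, transitions or values is assumed.

**Testing versus Estimating.** To discard a wrong $f$, we need not estimate its Bellman error against every ratio. It is enough to detect that the error is nonzero, which takes fewer samples.

**Chaining the Tests.** Deng, Li and Wu (2017) test identity in Wasserstein distance by arranging nets into a tree and running one test per level. Their lower bound places a discrete instance on a packing. We adopt both ideas. The link is that the Bellman error against Lipschitz ratios is a Wasserstein-type norm of a signed measure.

### 1.1 Main Contributions

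Throughout, $C$ exceeds a universal constant. Let $r_j=2^{-j}C$. Fix a maximal subset of $\mathcal X$ with pairwise distances above $r_j$, and let $N_j$ be its size. Define
$$\psi(r,N)=\frac rn\Big[L\,N\min(n,N)\Big(N+\frac n{1+rH}\Big)\Big]^{1/4},\qquad \Phi=\sup_{j\ge1}\min\{r_j,\psi(r_j,N_j)\}.$$

**Theorem 1.** There are universal constants $c,K$ such that, on every compact metric space,
$$c\,\mathfrak r\le\mathcal R_n\le K\,\mathfrak r\log^3(2n),\qquad \mathfrak r=\min\Big\{H,\ \sqrt{CH^3L/n}+H^2\Phi\Big\}.$$

Our second result covers every order of smoothness.

**Theorem 2.** Fix $\gamma,C,d$ and $\nu>0$, and let $L\le n$. Take $\mathcal X=[0,1]^d$ and replace the Lipschitz condition by a $\nu$-Hölder norm of at most $C$. Then
$$\mathcal R_n=\tilde\Theta\Big(\sqrt{L/n}+(L/n^3)^{\nu/(2d)}\Big).$$
If the state marginal of $\mu$ has density at most a fixed $\bar\mu\ge2^d$ on $\mathcal X$, then
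$$\mathcal R_n=\tilde\Theta\Big(\sqrt{L/n}+(L/n^2)^{\nu/d}\Big).$$
Both lower bounds hold even if $\eta_0$ is known. The second holds even if $\mu$ is also known.

At accuracy $\varepsilon$ the Hölder ball has entropy $E\asymp\varepsilon^{-d/\nu}$. Up to logarithms, the comparison is as follows.

| | Samples | Rate $n^{-1/2}$ for fixed $L$ |
|---|---|---|
| Uniform convergence | $L/\varepsilon^2+E$ | $\nu\ge d/2$ |
| Minimax | $L/\varepsilon^2+L^{1/3}E^{2/3}$ | $\nu\ge d/3$ |
| Minimax, bounded density | $L/\varepsilon^2+L^{1/2}E^{1/2}$ | $\nu\ge d/4$ |

No argument based on entropy alone could give this saving.

**Proposition 3.** For every $n$ there is a family of instances with $|\mathcal F|=2$ and risk at least $cH$, whose ratios lie in a known class $\mathcal W$ of $[0,C]$-valued functions with $\log|\mathcal W|=O(n\log 2n)$.

### 1.2 Other Related Work

The closest upper bound is that of Xie and Jiang (2020). Related guarantees, also depending on the complexity of a weight or test class, appear in Uehara et al. (2021), Zhan et al. (2022) and Zanette and Wainwright (2022). Van der Laan and Kallus (2026) use occupancy weights for policy evaluation, and Liu, Snyder and Wei (2026) prove lower bounds under partial coverage.

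The closest lower bound is the $S^{1/3}$ bound of Foster et al. (2022) for $S$ unstructured states. We borrow their hidden planted set and uncovered terminal state. Comparing value functions in pairs follows Xie and Jiang (2021). Lemma 4 combines the telescoping argument of Xie and Jiang (2020) with the total-variance argument of Azar et al. (2013).

The exponent $2/3$, and the use of heavy elements to mask light ones, come from closeness testing (Batu et al., 2013; Chan et al., 2014; Diakonikolas et al., 2021). Do Ba et al. (2011) obtained the exponent $2d/3$ for testing earth mover's distance on a cube. Our one-level test learns a bet and evaluates it on fresh data, in the spirit of Gerber et al. (2023) and Shekhar and Ramdas (2023).

## 2 Preliminary

The letters $c,K$ and the symbols $\lesssim,\asymp$ stand for universal constants. In the proof of Theorem 2 they may depend on its fixed parameters. We may assume $n\ge CHL$: for smaller $n$ the claimed rates are of order $H$, and the risk is monotone in $n$.

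Put $\varepsilon_0=\sqrt{CL/(Hn)}$. For $r\le C$, both $rL/n$ and $\frac rn\sqrt{Ln/(1+rH)}$ are at most $\varepsilon_0$. Hence
$$\psi(r,N)\lesssim\varepsilon_0\quad\text{when }N\le10L.\tag{1}$$

Let $\mathbb E_\pi$ denote expectation over a transition with $s\sim\eta^\pi$ and $a=\pi(s)$. For bounded $h$,
$$\mathbb E_\pi[h(s)-\gamma h(s')]=H^{-1}\mathbb E_{\eta_0}h.\tag{2}$$

Let $S$ be the sum of a function $h$ over a Poisson process with intensity $\mathcal I$. We use the following standard facts.

- $\mathbb ES=\int h\,d\mathcal I$, $\operatorname{Var}S=\int h^2d\mathcal I$, and $\mathbb E\prod(1+h)=\exp\int h\,d\mathcal I$.
- If $|h|\le1$, then $\Pr(|S-\mathbb ES|\ge y)\le2\exp(-y^2/(2\operatorname{Var}S+2y/3))$.
- If $h\ge0$, then $\Pr(S\le\mathbb ES-y)\le\exp(-y^2/(2\operatorname{Var}S))$.

The squared Hellinger distance $\mathsf H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ is subadditive over products, and $\mathrm{TV}\le\mathsf H$.

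## 3 Multiscale Bellman Testing

We prove the two halves of Theorem 1 and then turn to the cube.

### 3.1 The Upper Bound

In this subsection all members of $\mathcal F$ are divided by $H$. Write
$$V_f=\max_af(\cdot,a),\qquad \delta_f=f(s,a)-R/H-\gamma V_f(s')\in[-1,1].$$
Note that $\mathbb E[\delta_{Q^*}\mid s,a]=0$. A pair $f,g\in\mathcal F$ defines $\Delta=f-g$, $Z=\delta_f-\delta_g$, and two *witnesses* bounded by $1/2$:
$$\varphi=\mathbf 1\{a=\pi_f(s)\}\frac{\Delta+2}6,\qquad \varphi=\mathbf 1\{a=\pi_g(s)\}\frac{\Delta-2}6.$$
The first lemma shows that a bad $f$ produces a signal which also controls its own variance.

**Lemma 4.** Let $g=Q^*$. For one of the two witnesses $\varphi$, with its policy $\pi$, the number $\sigma_f=\mathbb E_\pi[\varphi Z]$ satisfies
$$J(\pi^*)-J(\pi_f)\le12H^2\sigma_f,\qquad \mathbb E_\pi(\varphi Z)^2\le6\sigma_f,\qquad \mathbb E_\pi(\varphi\delta_f)^2\le H^{-1}+12\sigma_f.$$

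*Proof.* Write $\mathbb E_f,\mathbb E_g$ for $\mathbb E_{\pi_f},\mathbb E_{\pi_g}$. Put $\Gamma=V_f-V_g$, so that $Z=\Delta(s,a)-\gamma\Gamma(s')$. Define the nonnegative gaps
$$\ell_f=V_g-g(\cdot,\pi_f),\qquad \ell_g=V_f-f(\cdot,\pi_g).$$
Then $\Delta=\Gamma+\ell_f$ under $\pi_f$, and $\Delta=\Gamma-\ell_g$ under $\pi_g$. By (2),
$$\mathbb E_fZ-\mathbb E_gZ=\mathbb E_f\ell_f+\mathbb E_g\ell_g=:\ell.$$
The performance difference identity gives $J(\pi^*)-J(\pi_f)=H^2\mathbb E_f\ell_f\le H^2\ell$.

Next, $Z^2=2\Delta Z-\Delta^2+\gamma^2\Gamma(s')^2$. Under either policy, (2) gives $\gamma^2\mathbb E\Gamma(s')^2\le\mathbb E\Gamma(s)^2$. Also $\Gamma^2-\Delta^2\le2|\Gamma-\Delta|$. Therefore
$$\mathbb E_fZ^2+\mathbb E_gZ^2\le2\mathbb E_f[\Delta Z]+2\mathbb E_g[\Delta Z]+2\ell,$$
and so
$$\Sigma:=\mathbb E_f[(\Delta+2)Z]+\mathbb E_g[(\Delta-2)Z]\ge\ell+\tfrac12(\mathbb E_fZ^2+\mathbb E_gZ^2).$$

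By convexity, $(R/H+\gamma V_g(s'))^2\le H^{-1}+\gamma V_g(s')^2$. Under either policy, the Bellman equation and (2) then give
$$\mathbb E\delta_g^2\le H^{-1}+\mathbb E[V_g(s)^2-g(s,a)^2]\le H^{-1}+2\ell.$$
Hence $\mathbb E\delta_f^2\le2H^{-1}+4\Sigma$. Choose the witness of the larger term in $\Sigma$. Then $\sigma_f\ge\Sigma/12$, and the three claims follow. ∎

**The test at one level.** Take three independent Poisson samples, each of mean size $m$, of triples $(X,Y,D)$ with $|Y|,|D|\le1$. For each cell $x\in[N]$ put
$$\lambda_x=m\Pr(X=x),\quad e_x=m\mathbb E[D\mathbf 1_{X=x}],\quad u_x=m\mathbb E[Y^2\mathbf 1_{X=x}],\quad v_x=m\mathbb E[D^2\mathbf 1_{X=x}].$$
The test is given numbers $M,A',A$ with $\sum_x\min(1,\lambda_x^2)\le M\le N\le A'\le A$. For a large constant $\alpha_0$, it sets
$$\tau=(LMAA')^{1/4}+\sqrt{LA}+L,\qquad \alpha=\frac{2\alpha_0\tau^2}{L(A+\tau)},\qquad \beta=\frac{2\alpha_0\tau^2}{L(A'+\tau)}.$$
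In each cell it computes:

1. $\hat U_x=\beta+\sum(\alpha Y^2+\beta D^2)$ from the first sample;
2. $\hat e_x=\sum D$ from the second sample, and the bet $\theta_x$, equal to $\hat e_x/\hat U_x$ clipped to $[-\frac12,\frac12]$;
3. $P_x=\prod(1+\theta_xY)$ from the third sample.

It returns $\mathcal E=\prod_x(1+P_x)/2$.

**Lemma 5.** (a) If $\mathbb E[Y\mid X]=0$, then $\mathbb E\mathcal E=1$.

(b) Suppose $\mathbb E[Y-D\mid X]=0$. Let $\omega\in[0,1]^N$ and $\kappa\ge1$ satisfy
$$T:=\sum\omega_xe_x\ge0,\qquad \sum\omega_xu_x\le A+\kappa T,\qquad \sum\omega_xv_x\le A'+\kappa T.$$
Then $\mathbb E\,\mathcal E^{-1}\le\exp(KL-cLT/(\kappa\tau))$.

*Proof.* The cells are independent. In case (a), $\mathbb E[P_x\mid\theta_x]=1$, which proves the claim.

For (b), note that $\alpha_0\le\alpha\le\beta$. We also have $LMAA'\le\tau^4$, $LMA'\le LMA\le\tau^3$ and $LM\le\tau^2$. Thus $LM(A+\tau)(A'+\tau)\le4\tau^4$, which gives
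$$M/(\alpha\beta)\le L.\tag{3}$$

Fix a cell and drop its index. Put
$$U=\mathbb E\hat U=\beta+\alpha u+\beta v,\qquad G=\min\{e^2/U,\ |e|/\sqrt\beta\}.$$
We claim that
$$h:=\mathbb E\frac2{1+P}\le\exp\Big(-cG+\frac{K\min(1,\lambda^2)}{\alpha\beta}\Big).\tag{4}$$
Since $2/(1+P)\le\min(2,P^{-1/2})$, and $(1+y)^{-1/2}\le1-y/2+y^2$ for $|y|\le\frac12$,
$$h\le\mathbb E\min\{2,\exp(-\theta e/2+\theta^2u)\}.\tag{5}$$
The summands of $\hat U$ are at most $2\beta$, so the lower tail bound gives $\Pr(\hat U\le U/2)\le\exp(-(U-\beta)/(16\beta))$. As $\hat U\ge\beta$, it follows that $\mathbb E\hat U^{-2}\le K_1U^{-2}$ for a universal $K_1\ge1$. Put $c_0=(8K_1)^{-2}$.

*Case $e^2\le c_0U$.* For $q\ge0$ we have $\min\{2,\exp(-p+q)\}\le1-p+p^2+2q$. The unclipped bet $\tilde\theta=\hat e/\hat U$ satisfies
$$|\theta-\tilde\theta|\le\tilde\theta^2/2,\qquad e\,\mathbb E\tilde\theta\ge e^2/U,\qquad \mathbb E\theta^2\le\mathbb E\tilde\theta^2\le K_1(e^2+v)/U^2.$$
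Inserting these in (5), and using $2v|e|\le e^2+v^2$,
$$\begin{aligned}h&\le1-\frac{e^2}{2U}+\frac{K_1(e^2+v)(|e|/4+e^2/4+2u)}{U^2}\\&\le1-\frac{e^2}U\Big(\frac12-K_1\sqrt{c_0}-\frac{3K_1}\alpha\Big)+K_1\frac{2uv+v^2}{U^2}.\end{aligned}$$
The bracket is at least $1/4$ when $\alpha_0\ge24K_1$. Moreover $u/U\le\min(1,\lambda)/\alpha$ and $v/U\le\min(1,\lambda)/\beta$. This gives (4).

*Case $e^2>c_0U$.* Here $G\ge c_0$. Let $t\ge4$ be a large constant and take $\alpha_0\ge16t^2$. Consider three bad events.

- $|\hat e-e|>|e|/2$. Its probability is at most $2\exp(-\min\{e^2/v,|e|\}/16)\le2\exp(-\sqrt\beta G/16)$.
- $u>|e|/2$ and $\hat U<\alpha u/2$. By the lower tail bound for $\sum Y^2$, its probability is at most $\exp(-|e|/16)\le\exp(-\sqrt\beta G/16)$.
- $\hat U>te^2/G$. We have $\mathbb E\exp(\hat U/(2\beta))\le\exp(U/\beta)$, $U\le e^2/G$ and $e^2\ge\beta G^2$. So Markov's inequality bounds its probability by $\exp(-tG/4)$.

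Outside these events, $\theta$ has the sign of $e$ and $|\theta|\ge G/(2t|e|)$. Also $|\theta|u\le|e|/4$: this is immediate if $u\le|e|/2$, and otherwise $|\theta|u\le3|e|/\alpha$. The exponent in (5) is then at most $-G/(8t)$. Hence
$$h\le\exp(-G/(8t))+8\exp(-tG/4)\le\exp(-G/(16t))$$
for all $G\ge c_0$, once $t$ is large enough. This proves (4).

With $c$ as in (4), put $z=cL/(2\alpha_0\kappa\tau)$. Then $z\beta\le c/\kappa$, and in particular $z\le c/\sqrt\beta$. Considering each branch of the minimum defining $G$ gives
$$cG_x\ge\omega_x\big(ze_x-z^2U_x/(4c)\big).$$
Furthermore,
$$\sum\omega_xU_x\le\alpha A+2\beta A'+2\beta\kappa T\le6\alpha_0\tau^2/L+2\beta\kappa T.$$
So $\sum cG_x\ge zT/2-KL$. Multiplying (4) over the cells and applying (3) finishes the proof. ∎

A *layer* consists of $N$ disjoint cells of states, a function $\chi$ from states to $[-1,1]$, and parameters $M,A',A$.

> **Algorithm 1.** Input: $\mathcal F$, the data, and $k$ layers.
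> 1. Split off three independent Poisson samples of mean size $m=n/6$.
> 2. For each $f,g\in\mathcal F$, each witness and each layer, compute $\mathcal E$ with $X$ the cell of $s$, $Y=\chi\varphi\delta_f$ and $D=\chi\varphi Z$.
> 3. Let $\operatorname{score}(f)$ be the largest $\log\mathcal E$ computed for $f$. Return the greedy policy of a minimizer $\hat f$.

Step 1 runs out of data with probability $\exp(-cn)$. This adds $O(H/\sqrt n)$ to the risk, and we ignore it from now on.

**Lemma 6.** Suppose that for each $f$, some fixed test with $g=Q^*$ and some fixed $\omega$ satisfy Lemma 5(b), with a common $\kappa$. Let $t_f$ be the corresponding value of $T/\tau$. Then $\mathbb E\,t_{\hat f}\lesssim\kappa\log(2k)$.

*Proof.* Lemma 5(a) and Jensen's inequality give $\mathbb E\operatorname{score}(Q^*)\le\log(2k|\mathcal F|)$. In the same way, Lemma 5(b) gives
$$\mathbb E\max_f\,[cLt_f/\kappa-KL-\operatorname{score}(f)]\le\log|\mathcal F|.$$
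Add the two bounds and use $\operatorname{score}(\hat f)\le\operatorname{score}(Q^*)$. ∎

**Proof of the upper bound in Theorem 1.** Let $k\ge0$ be the least integer with $r_{k+1}\le\max\{1/n,\psi(r_{k+1},N_{k+1})\}$. Then $k\lesssim\log n$, $r_k\le2\max(1/n,\Phi)$, and $\psi(r_j,N_j)\le\Phi$ for $1\le j\le k$. If $k=0$, then $\Phi\ge1$ and the bound is trivial.

Attach each point of $\mathcal X$ to a nearest point of the $k$th net, and each point of the $j$th net to a nearest point of the $(j-1)$th. The subtrees rooted at level $j$ partition $\mathcal X$ into cells of diameter at most $4r_j$, and these partitions are nested.

Layer $j$ uses these cells and the isolated states as singletons, so it has $N=N_j+3L+2$ cells. Take
$$\chi=1,\qquad M=\min(n,N),\qquad A'=N,\qquad A=N+n/(1+r_jH).$$
Since $\sqrt{LN}\le L+(LMN^2)^{1/4}$, (1) and the bounds preceding it give
$$r_j\tau_j/n\lesssim\Phi+\varepsilon_0.\tag{6}$$

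Fix $f$, take $\varphi,\pi$ from Lemma 4, and let $w=w^\pi$. Then $\sigma_f=\mathbb E_\mu[wD]$. Let $w_j$ be the infimum of $w$ on each level-$j$ cell, with $w_0=0$. Taking infima ensures that each increment is dominated by $w$:
$$0\le w_j-w_{j-1}\le\min(w,8r_j),\qquad 0\le w-w_k\le4r_k.$$

If $\sigma_f<8r_k$, choose $\omega=0$. Otherwise some level satisfies $\mathbb E_\mu[(w_j-w_{j-1})D]\ge\sigma_f/(2k)$. Choose $\omega=(w_j-w_{j-1})/(8r_j)$ at that level, so that $T\ge m\sigma_f/(16kr_j)$. Domination and Lemma 4 give
$$\sum\omega_xv_x\le\frac{6m\sigma_f}{8r_j}\le12kT,\qquad \sum\omega_xu_x\le\min\Big\{m,\frac{m(H^{-1}+12\sigma_f)}{8r_j}\Big\}\le A+24kT.$$
Lemma 6 therefore applies with $\kappa=24k$. In both cases, (6) gives $\sigma_f\lesssim r_k+k(\Phi+\varepsilon_0)t_f$. The risk is at most
$$12H^2\,\mathbb E\sigma_{\hat f}\lesssim H^2(\Phi+\varepsilon_0)k^2\log(2k).\qquad∎$$

### 3.2 Lower Bound over a General Metric Space

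**The instance.** Take $N=LB$ states, divided into $L$ blocks of size $B$. Block $i$ has an independent uniform bit $b_i\in\{\pm1\}$. There are absorbing states $\top,\bot$ with rewards $1,0$. Block $i$ also has two absorbing *traps* $T_i^\pm$ with rewards $(1\pm b_i)/2$. All these absorbing states are isolated. Every other reward is zero, and unused states are absorbing.

Given $r\le C$ and a large constant $K_0\le C$, put
$$p_0=\min\Big(1,\frac{rH}{K_0}\Big),\quad p_1=\min\Big(\frac12,\frac nN\Big),\quad \lambda=\frac nN\min\Big(1,\frac{K_0}{rH}\Big),\quad \Lambda=\max(1,\lambda).$$
Let $\zeta>0$ satisfy $\Lambda\zeta\le1/6$, and put $t=\zeta(\Lambda+2)\le1/2$.

We specify an intensity for each transition. Normalizing the intensities gives both $\mu$ and the transition kernel. Each block state has two actions. The *safe* action leads to $\top$ and $\bot$ with intensity $\lambda/2$ each. The *risky* action depends on an independent hidden type, as follows, where $b=b_i$.

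| Type | Probability | $\top$ | $\bot$ | $T_i^+$ | $T_i^-$ |
|---|---|---|---|---|---|
| planted | $(1-p_1)/2$ | $\lambda(\frac12+b\zeta)$ | $\lambda(\frac12-b\zeta)$ | $0$ | $0$ |
| decoy | $(1-p_1)/2$ | $\lambda(\frac12-2\zeta-b\zeta)$ | $\lambda(\frac12-2\zeta+b\zeta)$ | $4\lambda\zeta$ | $0$ |
| mask | $p_1$ | $\Lambda/2$ | $\Lambda/2$ | $1+t$ | $1-t$ |

Each action at $\top$ and $\bot$ has intensity $n$. Traps and unused states have no outgoing intensity. The initial law gives mass $p_0/N$ to each planted state and the rest to $\bot$.

In every row, the next state has mean reward $\frac12+b\zeta$. The safe and risky values are therefore $\gamma H/2$ and $\gamma H(\frac12+b_i\zeta)$, whatever the type. So $Q^*$ ranges over a fixed class of size $2^L$.

The total intensity $I$ satisfies $I\ge4n$ and $\mathbb EI\le9n$. Suppose $I\le K_0n$. Then every policy has ratio at most $p_0I/(HN\lambda)\le r$ on planted states, at most $K_0$ on $\top$ and $\bot$, and zero occupancy elsewhere.

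**Lemma 7.** Let $P_b$ be the law of the four Poisson counts of the risky action at one state, averaged over its type. Then $\mathsf H^2(P_+,P_-)\lesssim(\lambda\zeta)^4/(p_1\Lambda)$.

*Proof.* Let $F_b,F'_b,Q$ be the planted, decoy and mask laws, and let $q$ be the mask intensity vector. Since $P_\pm\ge p_1Q$,
$$\mathsf H^2(P_+,P_-)\le p_1^{-1}\sum(F_+-F_-+F'_+-F'_-)^2/Q.$$
Poisson vectors with means $\xi,\xi'$ satisfy $\sum P_\xi P_{\xi'}/Q=\exp\langle\bar\xi,\bar\xi'\rangle$, where $\bar\xi=(\xi-q)/\sqrt q$ coordinatewise.

Rotate the first two coordinates into their normalized difference and sum. Then $F_b$ corresponds to $(by,z)$ and $F'_b$ to $(-by,z')$, where
$$y=\frac{2\lambda\zeta}{\sqrt\Lambda},\quad z=\Big(\frac{\lambda-\Lambda}{\sqrt\Lambda},-\sqrt{1+t},-\sqrt{1-t}\Big),\quad z'-z=4\lambda\zeta\Big(\frac{-1}{\sqrt\Lambda},\frac1{\sqrt{1+t}},0\Big).$$
The sum equals
$$4\sinh(y^2)\big[\exp|z|^2+\exp|z'|^2-2\exp\langle z,z'\rangle\big].$$
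As $y,z,z'$ are bounded, this is $O(y^2|z-z'|^2)=O((\lambda\zeta)^4/\Lambda)$. ∎

**Proof of the lower bound in Theorem 1.** Generate a Poisson process with the above intensity, and give the learner $n$ of its points in random order. When there are enough points, these are independent transitions from $\mu$. The loss is
$$\gamma H\zeta\,\frac{p_0}N\sum_{x\text{ planted}}\hat\pi(\text{wrong action}\mid x)\le\gamma H\zeta p_0.$$

Suppose that, conditionally on any given $x$ being planted, the two laws of its block's data are within total variation $1/2$. The remaining data are independent of that block's bit, and $x$ is planted with probability at least $1/4$. So the Bayes loss is at least $\gamma H\zeta p_0/16$.

The event that $I>K_0n$ or that there are fewer than $n$ points has probability at most $9/K_0+\exp(-n)\le1/32$. Provided the instances with $I\le K_0n$ satisfy Definition 2, we conclude that
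$$\mathcal R_n\gtrsim H\zeta p_0.\tag{7}$$

*The first term.* Use $L$ isolated states, all planted, with $B=1$ and $r=C$. A planted state contributes $O(\lambda\zeta^2)$ to $\mathsf H^2$. So $\zeta=c/\sqrt\lambda$ is allowed, and (7) gives $\mathcal R_n\gtrsim H^2\varepsilon_0=\sqrt{CH^3L/n}$.

*The second term.* Fix $j$ and let $r=r_j$. By (1) we may assume $N_j\ge L$. Put $B=\lfloor N_j/L\rfloor$ and place the blocks on the $j$th net. The ratio $w$ lies in $[0,r]$ on this $r$-separated set. It therefore has the 1-Lipschitz extension $\max_x(w(x)-\rho(\cdot,x))_+$. This extension is a valid density ratio because $\mu$ vanishes on the rest of $\mathcal X$.

Observe that $N\Lambda\asymp N+n/(1+rH)$ and $Np_1\asymp\min(n,N)$. If $\Lambda>B$, then $\Lambda=\lambda$ and $N^2<LN\lambda$. In that case $\psi(r,N)\lesssim\frac rn\sqrt{LN\lambda}\lesssim\varepsilon_0$, and the first term suffices.

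Otherwise take
$$\zeta=c\min\{1,\ (p_1\Lambda/B)^{1/4}/\lambda\},$$
so that $\Lambda\zeta\le c$. By Lemma 7, the conditional laws of a block satisfy
$$\mathsf H^2\lesssim\lambda\zeta^2+\frac{B(\lambda\zeta)^4}{p_1\Lambda}\le c^2+c^4.$$
Thus (7) applies for small $c$. Since $p_0/\lambda=NrH/(K_0n)$, it reads
$$\mathcal R_n\gtrsim\min\{H,\ H^2r_j,\ H^2\psi(r_j,N_j)\}.$$
Taking the supremum over $j$ completes the proof. ∎

### 3.3 Hölder Ratios on the Cube

Put $N_*=(n^3/L)^{1/2}$ in the general case, and $N_*=n^2/L$ for bounded densities. Theorem 2 asserts the rate $\sqrt{L/n}+N_*^{-\nu/d}$ in both cases.

**Proof of the upper bounds in Theorem 2.** On each dyadic cube of side $2^{-j}$, let $w_j$ be the Taylor polynomial of $w$ of degree $\lceil\nu\rceil-1$ at the centre. Put $w_{-1}=0$. Then $|w-w_j|\lesssim2^{-j\nu}$. In local coordinates rescaled to $[-1,1]^d$, the polynomial $w_j-w_{j-1}$ has coefficients $O(2^{-j\nu})$.

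For each $j\ge0$ with $N=2^{jd}\le N_*$, use one layer for each local monomial and each sign, with $\chi$ the signed monomial. Add one layer for the isolated states. This makes $k=O(\log n)$ layers. Up to a uniform error $O(N_*^{-\nu/d})$, the ratio $w$ is a sum over layers of terms $r\omega\chi$ with $\omega\in[0,1]^N$. Here $r\asymp N^{-\nu/d}$ for the dyadic layers and $r=C$ for the last one.

Set $A=A'=N+n$, so that the variance conditions of Lemma 5(b) hold with $\kappa=1$. Set $M=\min(n,N)$ in general. For bounded densities, use $M=\min(N,\bar\mu^2n^2/N)$ on the dyadic layers. Then $\tau/n\lesssim\sqrt{L/n}+h(N)$, where respectively
$$h(N)=\max\{LN/n^2,\ LN^2/n^3\}^{1/4},\qquad h(N)=(LN/n^2)^{1/4}.$$

In both cases $h(N_*)=1$. The function $N^{-\nu/d}h(N)$ is a maximum of powers of $N$, so on $[1,N_*]$ it is largest at an endpoint. The isolated layer has $N\le5L$. Every layer therefore satisfies
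$$r\tau/n\lesssim\epsilon:=\sqrt{L/n}+N_*^{-\nu/d}.$$
For each $f$, choose the layer that contributes most to $\sigma_f=\mathbb E_\mu[w\varphi Z]$, or $\omega=0$ if no contribution is positive. Then $\sigma_f\lesssim\epsilon(1+kt_f)$. Lemmas 4 and 6 bound the risk by $O(\epsilon k\log 2k)$. ∎

These layers can be built from any upper bound on $\nu$, so the algorithm adapts to the smoothness.

**Proof of the lower bounds in Theorem 2.** For the term $\sqrt{L/n}$, take the all-planted instance of Section 3.2 and spread its $L$ states uniformly over $L$ equal slabs of the cube. The ratio is constant on $\mathcal X$, and both $\eta_0$ and $\mu$ are known.

For the other term, put $q=n/L$, $\zeta=1/8$ and $\lambda=n/N=q/B$. Take $B$ to be a multiple of 8, chosen as follows for a small constant $c$.

- In general, take $B\asymp q^{3/2}$ with $q^3/B^2\le c$. Then $p_1=\lambda$ and $\Lambda=1$. Lemma 7 bounds $\mathsf H^2$ for the risky counts of a block by $O(B\lambda^3)=O(c)$.
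- For bounded densities, use no masks and take $B\asymp q^2$ with $q^2/B\le c$. Now $\mu$ does not depend on the types, and $P_+,P_-$ agree on outcomes with at most one sample. So the total variation for a block is at most $B\lambda^2\le c$.

In both cases $N\asymp N_*$ and $q^3/B^2\le c$. Condition each block on its planted fraction $\phi$ lying in $[\frac18,\frac78]$. This changes the total variation by $O(1/B)$.

*Making $\eta_0$ known.* Give block $i$ an isolated start state $z_i$ and two relay layers of $B$ states each. Two hidden uniform bijections join the first layer to the second and the second to the block. This creates $B$ disjoint deterministic paths. Among those ending in planted states, declare $B/8$ uniformly chosen paths *live*. Let $\eta_0$ be uniform on the $z_i$.

At $z_i$, the risky action enters a uniform live path with probability $p$. The safe action leads to $\top$ with probability $p\gamma^3/2$. Otherwise both lead to $\bot$. At all other states the two actions coincide, and block states follow the table of Section 3.2.

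Each $z_i$ has intensity $q$, each relay state has intensity $\lambda$, and each block state has the intensity in its row. These are split equally between the two actions. Again $Q^*$ depends only on the bits and $\mathbb EI=O(n)$. The wrong action at $z_i$ costs $p\gamma^4H\zeta/L$.

We claim that, given the types, the start and relay data of a block are within total variation $1/10$ of a law that does not depend on the types. Let $\mathcal P_0,\mathcal P_1,\mathcal P_2$ be the sets of paths sampled from $z_i$, from the first layer and from the second layer. Relay labels are uniformly random, so these data amount to two things:

- a *pattern*, which records multiplicities and the coincidences between $\mathcal P_0$ and $\mathcal P_1$ and between $\mathcal P_1$ and $\mathcal P_2$;
- the list of endpoints of the paths in $\mathcal P_2$.

The law of the pattern does not depend on the types. The expected number of paths lying in all three sets is $O(q^3/B^2)$. So with probability at least $0.95$ there is no such path and there are $O(q)$ samples.

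Given such a pattern, expose $\mathcal P_0$, then $\mathcal P_1\setminus\mathcal P_0$, then $\mathcal P_2\setminus\mathcal P_1$. When a member of $\mathcal P_2$ is exposed in the second or third stage, it is uniform among all but $O(q)$ of the paths. Its conditional probability of ending in a planted state is thus $\phi+O(q/B)$. By the chain rule, these indicators have Kullback–Leibler divergence $O(q^3/B^2)$ from independent Bernoulli$(\phi)$ variables.

The same estimate holds for endpoints drawn uniformly without replacement from the whole block. In both experiments, symmetry makes the endpoints uniform given the indicators. Pinsker's inequality now proves the claim.

Given the types, the relay data are independent of the risky counts. Hence the two laws of a block's full data are within total variation $1/2$. The argument for (7), applied at the states $z_i$, gives risk $\gtrsim p$.

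*Embedding in the cube.* Replace the $3N$ non-isolated states by disjoint cubes of side $h=1/\lceil(3N)^{1/d}\rceil$. Let $\mu$ be uniform within each cube. Let transitions into a cube have density proportional to a fixed smooth bump supported in its interior. Positions within cubes then carry no information.

When $I\le K_0n$, the ratio is at most $K_0$ on isolated states and is $O(p)$ times the bump on each cube. Its Hölder norm is $O(ph^{-\nu})$, so we may take $p\asymp N_*^{-\nu/d}$. Without masks, $\mu$ is known and has density at most $2^d$. ∎

**Proof of Proposition 3.** Use the instance of Section 3.2 with $L=1$, no masks, $\zeta=1/8$, $p_0=1$ and $\lambda=n/N$. Let $N\asymp n^2$ be a power of two with $n^2/N\le c$. The two laws of the data, given that any one state is planted, differ in total variation by at most $N\lambda^2+\lambda$. So the Bayes risk is $\gtrsim H$.

Since $\mu$ is fixed, each term of this risk involves the types of at most $n+1$ states. The risk is therefore unchanged if the types are only $(n+1)$-wise independent. Identify the states with $\mathbb F_N$, and let the type of $x$ be the first bit of a uniformly random polynomial of degree at most $n$, evaluated at $x$. With two values of the bit and two greedy policies, at most $4N^{n+1}$ ratios occur. ∎

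## 4 Future Work

Our bounds leave logarithmic gaps. The lower bound of Theorem 1, unlike those of Theorem 2, uses that $\eta_0$ is unknown. All our hard instances place data on unreachable states, so data collected along trajectories may allow faster rates.

Algorithm 1 assumes exact realizability and examines every pair in $\mathcal F$. We do not know how much of the saving survives misspecification, or whether an oracle-efficient method can attain it.
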